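\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,xcolor}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\blu}[1]{{\color{blue}#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Acceleration of Classical Momentum under Over-Parameterization and Sampling Without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Heavy-ball momentum accelerates gradient descent on least squares. It is known not to accelerate stochastic gradient descent (SGD) with one independent sample per step, even when the model interpolates the data. We determine what happens when the $n$ samples are instead drawn without replacement, as is usual in practice. Let $S=\Lm/\mu$ be the complexity of SGD and $A=n\sqrt{L/\mu}$ that of the full-batch heavy-ball method. For interpolating quadratics with $S\ge A$, we prove that optimally tuned stochastic heavy ball has worst-case complexity $\Theta(S)$ with replacement, $\Theta(S^{1/3}A^{2/3})$ with random reshuffling, and $\Theta(A)$ with a fixed order. For fixed $n$, the exponent of the condition number is thus $1$, $2/3$ or $1/2$, depending only on the data order. If $n\le S\le A$, none of the three orders improves on $S$. For general strongly-convex interpolating problems, we show that Nesterov momentum with reshuffling needs $\tilde{\mathcal O}(n\sqrt S+(nS)^{3/4})$ gradients, against $\Omega(S)$ with replacement. The results use no large batches, variance reduction or modified updates.
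\end{abstract}

\section{Introduction}
Training a model on $n\ge2$ examples amounts to solving
\begin{align}
\min_{x\in\mathbb R^d}\Bigl\{f(x)=\frac1n\sum_{i=1}^n f(x;i)\Bigr\}.
\end{align}
Stochastic gradient descent (SGD) is usually applied to this problem with a momentum term. The two classical choices are the heavy-ball method (HB)~\cite{polyak} and Nesterov's method (NAG)~\cite{nesterov}, both given in Algorithm~\ref{alg}. With exact gradients, they replace the condition number in the complexity of gradient descent by its square root. HB does so for quadratics, and NAG for all smooth strongly-convex functions.

An over-parameterized model fits every example, so the gradient noise vanishes at the solution and SGD converges linearly. One might expect momentum to accelerate this rate too. For independent samples, it does not~\cite{kidambi,liubelkin}. Momentum accumulates the noise, and the step size must then be reduced by enough to cancel the gain.

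\begin{algorithm}[H]
\caption{SGD with classical momentum}\label{alg}
\textbf{Input:} $x_0$, $x_{-1}$ (by default $x_{-1}=x_0$), step size $\eta>0$, momentum $\beta\in[0,1)$
\begin{algorithmic}[1]
\For{$k=0,1,2,\ldots$}
\State Take the next index $i_{k+1}$ and set $y_k=x_k+\beta(x_k-x_{k-1})$
\State HB: $x_{k+1}=y_k-\eta\nabla f(x_k;i_{k+1})$ \qquad NAG: $x_{k+1}=y_k-\eta\nabla f(y_k;i_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

These negative results concern sampling with replacement (WR), where the indices are independent and uniform. Implementations normally work in epochs of $n$ steps that visit each example once. Random reshuffling (RR) draws an independent uniform permutation for each epoch. The incremental gradient order (IG) repeats one permutation, which includes the case of shuffling once. This leaves a basic question: \emph{can classical momentum, with one example per step, accelerate SGD when sampling is without replacement?}

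Our starting point is the analysis of RR without momentum by Fan, Thrampoulidis and Schmidt~\cite{fan}. The noise sums to zero over an epoch, so only its partial sums matter. Their variance is small under a random permutation, and over-parameterization makes it proportional to the current suboptimality. The noise can therefore be absorbed into the contraction factor. We use this idea to answer the question positively, and we find the exact worst-case complexity of HB on quadratics wherever acceleration is possible.

\section{Related Work}
\paragraph{Momentum with Independent Samples:} for consistent linear systems, Loizou and Richt\'arik~\cite{loizou} prove an accelerated rate for the mean of the HB iterates, but a non-accelerated rate for the mean squared error. Kidambi et al.~\cite{kidambi} give noiseless regression problems on which no tuning of HB improves on SGD by more than a constant. Liu and Belkin~\cite{liubelkin} prove the corresponding statement for NAG. Acceleration of HB is recovered with batches whose size grows with the condition number~\cite{bcw,dang}.

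\paragraph{Modified Accelerated Methods:} adding a third parameter to the momentum update gives accelerated rates under interpolation~\cite{jain,liubelkin,vaswani}. Accelerated variance reduction gives them without interpolation~\cite{katyusha}. These methods change the update, whereas we study Algorithm~\ref{alg} as it stands.

\paragraph{Permutations without Momentum:} the argument of Fan et al.~\cite{fan} builds on Mishchenko et al.~\cite{mishchenko} and Nguyen et al.~\cite{nguyen}. It gives linear rates under the Polyak-\L ojasiewicz (PL) condition and a growth condition. More recently, Liu~\cite{liu26} shows that the guarantees of RR are at least as good as those of SGD for smooth convex problems. Li and Sun~\cite{lisun} show that randomly permuted coordinate descent has the same complexity as its with-replacement version. The linear rates in these works scale at least linearly with the condition number.

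\paragraph{Permutations with Momentum:} convergence of incremental methods with momentum goes back at least to Tseng~\cite{tseng}. Sublinear non-convex rates are known for several momentum methods with shuffling~\cite{smg,qiu,muon}. Tran et al.~\cite{nasg} extrapolate once per epoch and obtain an $\mathcal O(1/T)$ convex rate after $T$ epochs. Shaw and Whalley~\cite{shaw} view reshuffled momentum as a splitting scheme and study its asymptotic bias. To our knowledge, no earlier work gives an accelerated linear rate for Algorithm~\ref{alg} under RR or IG, or rules one out.

\paragraph{Parametric Oscillators:} Banman et al.~\cite{banman} model momentum under covariate shift as a parametric oscillator in order to explain divergence. We use the same viewpoint. Our result for IG is a quantitative discrete form of the Lyapunov--Krein stability criterion, and the invariant quadratic form in its proof is classical~\cite{ys}. Our lower bound for RR is a mean-square estimate in the spirit of Furstenberg's theorem on random matrix products~\cite{furstenberg}. Pairing a permutation with its reversal has been used before to obtain upper bounds~\cite{rajput,shaw}.

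\section{Assumptions}
The first two assumptions hold throughout the paper.
\begin{assumption}[Smoothness]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz and the gradient of each $f(\cdot;i)$ is $\Lm$-Lipschitz, with $L\le\Lm$.
\end{assumption}
\begin{assumption}[Interpolation]\label{as:interp}
Some point $x^*$ minimizes every $f(\cdot;i)$. We write $f^*=f(x^*)$.
\end{assumption}
They give $\|\nabla f(x;i)\|^2\le2\Lm(f(x;i)-f(x^*;i))$. Averaging yields the weak growth condition (WGC)~\cite{vaswani},
\begin{align}\label{eq:wgc}
\frac1n\sum_{i=1}^n\|\nabla f(x;i)\|^2\le2\Lm(f(x)-f^*).
\end{align}
We analyze HB on quadratics, since it does not accelerate on general strongly-convex functions even with exact gradients~\cite{goujaud}.
\begin{assumption}[$\mu$-PL Quadratic]\label{as:quad}
Each $f(\cdot;i)$ is quadratic with Hessian $H_i$, and the nonzero eigenvalues of $H=\frac1n\sum_iH_i$ are at least $\mu>0$.
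\end{assumption}
The matrix $H$ may be singular, so over-parameterized least squares is covered. Since $0\preceq H_i\preceq nH$, in this case we take $\mu\le L\le\Lm\le nL$. For NAG we use the following assumption instead, which allows non-convex components.
\begin{assumption}[$\mu$-SC]\label{as:sc}
The function $f$ is $\mu$-strongly convex.
\end{assumption}
All rates are expressed through
\begin{align}
S=\frac{\Lm}{\mu}\qquad\text{and}\qquad A=n\sqrt{\frac L\mu}.
\end{align}
Up to logarithms, which $\tilde{\mathcal O}$ hides, these are the numbers of component gradients used by SGD~\cite{needell,vaswani} and by full-batch momentum. To state lower bounds, define for a given problem, order and pair $(\eta,\beta)$
\[
r=\sup_{x_0,x_{-1}}\ \limsup_{k\to\infty}\bigl(\E[f(x_k)-f^*]\bigr)^{1/(2k)}.
\]
The \emph{complexity} is $1/(1-r)$ if $r<1$, and is infinite otherwise. It measures the number of steps needed, in the long run, to reduce the error by a constant factor.

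\section{Contributions}
\begin{table}[t]
\centering
\caption{Gradient evaluations for Algorithm~\ref{alg} with the best constant $(\eta,\beta)$, up to constants and logarithms, when $S\ge A$. New rates are in \blu{blue}. The WR lower bounds are adapted to our finite-sum class in Theorem~\ref{thm:lower} (for NAG, with $n\ge6$).}\label{tab}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
Method / class & Order & Upper bound & Lower bound\\\midrule
HB / PL quadratic & WR & $S$~\cite{needell} & $S$~\cite{kidambi}\\
 & RR & \blu{$S^{1/3}A^{2/3}$} & \blu{$S^{1/3}A^{2/3}$}\\
 & IG & \blu{$A$} & \blu{$A$}\\\midrule
NAG / SC & WR & $S$~\cite{vaswani} & $S$~\cite{liubelkin}\\
 & RR & \blu{$(nS)^{3/4}$} & --\\\bottomrule
\end{tabular}
\end{table}
Table~\ref{tab} lists the rates.

\paragraph{HB under RR:} the complexity is $\Theta(S^{1/3}A^{2/3})$ when $S\ge A$, with matching dependence on each of $n$, $\Lm$, $L$ and $\mu$. When $n\le S\le A$ it is $\Omega(S)$. So for $S\ge n$, reshuffled HB improves on SGD in the worst case exactly when $S\gg A$.

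\paragraph{HB under IG:} every fixed order attains the full-batch complexity $\mathcal O(A)$, however different the components are. With momentum, shuffling once is therefore faster in the worst case than reshuffling, by the factor $(S/A)^{1/3}$.

\paragraph{NAG under RR:} acceleration is not confined to quadratics. For strongly-convex interpolating problems, reshuffled NAG improves on SGD once $S\gg n^3$.

\paragraph{Comparisons with Existing Rates:} consider consistent least squares with $n$ independent unit-norm rows, whose Gram matrix has extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Then $\Lm=1$, $L=\lambda_{\max}/n$ and $\mu=\lambda_{\min}/n$. The condition $S\ge A$ becomes $\lambda_{\min}\lambda_{\max}\le1$, which does not involve $n$. If $\lambda_{\max}=\mathcal O(1)$ and $\kappa=L/\mu$, the bounds for WR, RR and IG are $\kappa$, $\kappa^{2/3}$ and $\kappa^{1/2}$ epochs. The last one matches the $n+\sqrt{nS}$ gradients of accelerated variance reduction~\cite{katyusha}. In general $n+\sqrt{nS}=\mathcal O(A)$, so our results improve what is known about classical momentum and do not improve on the best specially designed methods.

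\section{Convergence Results}
Assumptions~\ref{as:smooth} and~\ref{as:interp} are in force, and the upper bounds are stated for $x_{-1}=x_0$. Appendix~\ref{app:proofs} contains the proofs. We tune HB through one number $\chi>0$, by setting
\begin{align}\label{eq:tune}
\beta=e^{-2\chi},\qquad\eta=4\chi^2e^{-\chi}/\mu.
\end{align}

\begin{theorem}[HB + RR]\label{thm:rr}
Let Assumption~\ref{as:quad} hold and use \eqref{eq:tune} with
\[
\chi\le\min\Bigl\{\frac1{20A},\ \frac1{7S^{1/3}A^{2/3}}\Bigr\}.
\]
Then HB with RR satisfies, for all $k\ge0$,
\[
\E[f(x_k)-f^*]\le5e^{-\chi k}(f(x_0)-f^*).
\]
\end{theorem}

\begin{theorem}[HB + IG]\label{thm:ig}
Let Assumption~\ref{as:quad} hold and use \eqref{eq:tune} with $\chi\le1/(20A)$. Then HB with any fixed order satisfies, for all $k\ge0$,
\[
f(x_k)-f^*\le5e^{-2\chi k}(f(x_0)-f^*).
\]
\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $\mu\le L\le\Lm\le nL$ and $S\ge n$. There is a problem satisfying Assumptions~\ref{as:smooth}--\ref{as:sc} on which, for every $\eta>0$ and $\beta\in[0,1)$, the complexity of HB is at least
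\begin{enumerate}
\item[(a)] $cS$ under WR;
\item[(b)] $c\min\{S,\ S^{1/3}A^{2/3}\}$ under RR;
\item[(c)] $c\min\{S,\ A\}$ under IG with the order $1,\ldots,n$.
\end{enumerate}
If $n\ge6$, then (a) also holds for NAG.
\end{theorem}

\begin{remark}
For an arbitrary $x_{-1}$, the proofs of Theorems~\ref{thm:rr} and~\ref{thm:ig} give the same rates with a different prefactor. So they bound the complexity by $\mathcal O(1/\chi)$. If $S\ge A$, then $n\le A\le S^{1/3}A^{2/3}\le S$, and these bounds match Theorem~\ref{thm:lower} up to absolute constants. The hard problem does not depend on $(\eta,\beta)$, so tuning to the instance does not help.
\end{remark}

\begin{remark}\label{rem:memory}
Inequalities \eqref{eq:slow} and \eqref{eq:spike} in the proof show that, under RR or IG, the complexity of HB on this problem is at least $\frac S{16}\min\{1,n(1-\beta)\}$. Acceleration thus requires a momentum memory $1/(1-\beta)$ longer than one epoch.
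\end{remark}

\begin{theorem}[NAG + RR]\label{thm:nag}
Let Assumption~\ref{as:sc} hold, and set $\beta=\frac{1-\tau}{1+\tau}$ and $\eta=\tau^2/\mu$ with
\[
0<\tau\le\min\Bigl\{\frac1{10n\sqrt S},\ \frac1{7(nS)^{3/4}}\Bigr\}.
\]
Then after $T$ epochs, NAG with RR satisfies
\[
\E[f(x_{nT})-f^*]\le2e^{-n\tau T/2}(f(x_0)-f^*).
\]
\end{theorem}

\subsection{Proof Sketch}
Writing $x_k-x^*=\beta^{k/2}u_k$ turns HB into an undamped oscillator whose stiffness changes with the sample. The method converges if the energy of this oscillator grows more slowly than $\beta^{-k}$. The epoch map $M$ preserves a symplectic form $\omega$, so it also preserves the quadratic form $\omega(z,Mz)$. For $\chi\lesssim1/A$, this form is comparable to the energy. Under IG the same $M$ is repeated, and the energy stays bounded.

Under RR we use the averaged form $Q(z)=\frac1n\omega(z,\bar Mz)$, where $\bar M=\E M$. With $D=M-\bar M$, symplecticity gives the exact identity
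\begin{align}\label{eq:identity}
\E Q(Mz)-Q(z)=\E Q(Dz)-\tfrac1n\E\,\omega\bigl(Dz,D(\bar M-I)z\bigr).
\end{align}
Both terms on the right are quadratic in $D$, so the bias of reshuffling has dropped out. We bound $D$ following Fan et al.~\cite{fan}, by combining the variance of partial sums with the WGC. Since the noise at a fixed point sums to zero, the error in the velocity is smaller at the end of an epoch than within it, by a factor of order $\chi A$. The energy then grows at rate $\mathcal O(\chi^4A^2S)$ per step, and this is below the damping rate when $\chi^3\lesssim1/(A^2S)$.

For the lower bound, we show that this growth occurs. In one dimension, reversing the permutation exchanges the diagonal entries of the epoch matrix. Any difference between these entries forces mean-square growth, and a correlation inequality shows that the difference is large enough. For NAG on general functions we have no analogue of \eqref{eq:identity}. We bound the bias directly, which leads to the exponent $3/4$.

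\section{Conclusion}
Under over-parameterization, the data order decides whether classical momentum accelerates SGD. For HB on quadratics with $S\ge A$, we obtained the exact worst-case complexities $S$, $S^{1/3}A^{2/3}$ and $A$ for WR, RR and IG. For general strongly-convex problems we proved that reshuffled NAG accelerates, but we do not know whether the exponent $3/4$ is optimal. Our lower bounds concern constant parameters and mean-square error, and their components may have rank greater than one. Time-varying parameters and almost-sure rates remain to be studied.

\appendix
\section{Useful Lemmas}
We translate so that $x^*=0$. For a random vector $X$, let $\Lt X=(\E\|X\|^2)^{1/2}$. For $\phi:\{1,\ldots,n\}\to\mathbb R^d$, let $\bar\phi$ be its average and $\rms(\phi)=(\frac1n\sum_i\|\phi(i)\|^2)^{1/2}$.

\subsection{Partial Sums along a Path}
Let $\pi$ be a uniform permutation and $I$ a fixed set of $m$ positions. The variance formula for sampling without replacement~\cite[Lemma~1]{mishchenko} states that
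\begin{align}\label{eq:wor}
\E\Bigl\|\sum_{j\in I}(\phi(\pi_j)-\bar\phi)\Bigr\|^2=\frac{m(n-m)}{n-1}\rms(\phi-\bar\phi)^2\le\frac n2\rms(\phi)^2.
\end{align}
Fan et al.~\cite{fan} apply it at the first point of the epoch. We need it along a path.

\begin{lemma}\label{lem:path}
Let $\phi_1,\ldots,\phi_n$ be deterministic and $Z_k=\sum_{j\le k}(\phi_j(\pi_j)-\bar\phi_j)$. Then $\E Z_k=0$ and
\[
\Lt{Z_k}\le\sqrt{\frac n2}\Bigl(\mathbf 1_{k<n}\rms(\phi_1)+\sum_{l=2}^k\rms(\phi_l-\phi_{l-1})\Bigr).
\]
\end{lemma}
\begin{proof}
Put $\psi_1=\phi_1$ and $\psi_l=\phi_l-\phi_{l-1}$. Then $Z_k=\sum_{l\le k}\sum_{j=l}^k(\psi_l(\pi_j)-\bar\psi_l)$. Apply \eqref{eq:wor} to each inner sum. The inner sum with $l=1$ and $k=n$ is zero. \qed
\end{proof}

\subsection{One Epoch of HB}
Under Assumption~\ref{as:quad}, each $H_i$ vanishes on the kernel of $H$. The projection of $x_k$ onto the range of $H$ therefore obeys the same recursion, and it determines $f(x_k)$. So we may assume $\mu I\preceq H\preceq LI$.

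For any $\eta>0$ and $\beta=e^{-2\chi}\in(0,1)$, define
\[
a=\eta e^{\chi},\quad b=2\cosh\chi-2,\quad K_i=aH_i-bI,\quad u_k=e^{\chi k}x_k,\quad p_k=u_k-u_{k-1}.
\]
HB becomes $u_k=(2\cosh\chi)u_{k-1}-u_{k-2}-aH_{i_k}u_{k-1}$, that is,
\begin{align}\label{eq:osc}
p_k=p_{k-1}-K_{i_k}u_{k-1},\qquad u_k=u_{k-1}+p_k.
\end{align}
For states $z=(u,p)$ and $z'=(u',p')$, let $\omega(z,z')=\ip p{u'}-\ip u{p'}$. Both updates in \eqref{eq:osc} preserve $\omega$, because $K_i$ is symmetric. Hence so does the linear map $M_\pi$ that performs an epoch in the order $\pi$.

In the rest of this subsection we use \eqref{eq:tune} with $\chi\le1/(20A)$. Then $a\mu=4\chi^2$ and $b\le1.1\chi^2\le a\mu/3$, so $\bar K=aH-bI$ satisfies $\frac23aH\preceq\bar K\preceq aH$. Set
\[
\theta=n\sqrt{aL}=2\chi A\le\tfrac1{10},\qquad\|u\|_*^2=a\ip u{Hu},\qquad|z|^2=\|u\|_*^2+\|p\|^2.
\]
Note that $\|u\|_*\le\frac\theta n\|u\|$. The sums $K_{[l,k]}=\sum_{j=l}^kK_{\pi_j}$ satisfy $-naH\preceq K_{[l,k]}\preceq naH$. Therefore
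\begin{align}\label{eq:interval}
|\ip w{K_{[l,k]}w'}|\le n\|w\|_*\|w'\|_*,\qquad\|K_{[l,k]}w\|\le\theta\|w\|_*\le\frac{\theta^2}n\|w\|.
\end{align}
The same bounds hold if every $K_i$ is replaced by $\bar K$.

\begin{lemma}\label{lem:det}
For every order $\pi$ and $0\le k\le n$, we have $\|p_k\|\le\frac{10}9|z_0|$ and $|z_k-z_0|\le2\theta|z_0|$. This remains true if every $K_i$ is replaced by $\bar K$. Moreover, $Q_\pi(z)=\frac1n\omega(z,M_\pi z)$ satisfies
\begin{align}\label{eq:equiv}
\tfrac49|z|^2\le Q_\pi(z)\le\tfrac{11}9|z|^2.
\end{align}
\end{lemma}
\begin{proof}
Let $|z_0|=1$ and $P=\max_{k\le n}\|p_k\|$. Substituting $u_{j-1}=u_0+\sum_{l=1}^{j-1}p_l$ into \eqref{eq:osc} gives
\begin{align}\label{eq:pk}
p_k-p_0=-K_{[1,k]}u_0-\sum_{l=1}^{k-1}K_{[l+1,k]}p_l.
\end{align}
By \eqref{eq:interval}, $\|p_k-p_0\|\le\theta+\theta^2P$. Hence $P\le\frac{1+\theta}{1-\theta^2}\le\frac{10}9$ and $\|p_k-p_0\|\le\frac{10}9\theta$. Also $\|u_k-u_0\|_*\le\theta P\le\frac{10}9\theta$. This proves the first two claims.

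Next, $\omega(z_0,z_n)=\ip{p_0}{u_n-u_0}-\ip{u_0}{p_n-p_0}$. Using \eqref{eq:pk} and $K_{[1,n]}=n\bar K$,
\[
Q_\pi(z_0)=\|p_0\|^2+\ip{u_0}{\bar Ku_0}+\frac1n\sum_{k=1}^n\ip{p_0}{p_k-p_0}+\frac1n\sum_{l=1}^{n-1}\ip{u_0}{K_{[l+1,n]}p_l}.
\]
The first two terms add up to a number in $[\frac23,1]$. Each of the other two has absolute value at most $\frac{10}9\theta\le\frac19$. \qed
\end{proof}

\begin{lemma}\label{lem:var}
Let $\pi$ be uniform and $s=\sqrt{na\Lm}$. Write $D=M_\pi-\E M_\pi$ and $Dz=(D_uz,D_pz)$. For every fixed $z$,
\[
\Lt{D_uz}\le ns|z|,\qquad\Lt{D_pz}\le\theta s|z|.
\]
\end{lemma}
\begin{proof}
Let $|z|=1$. Let $(\bar u_k,\bar p_k)$ be the deterministic trajectory from $z$ with every $K_i$ replaced by $\bar K$. Put $\delta u_k=u_k-\bar u_k$ and $\delta p_k=p_k-\bar p_k$. As in \eqref{eq:pk},
\begin{align}\label{eq:dp}
\delta p_k=-\sum_{l=1}^{k-1}K_{[l+1,k]}\delta p_l-Z_k,\qquad Z_k=\sum_{j\le k}a(H_{\pi_j}-H)\bar u_{j-1}.
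\end{align}
The WGC \eqref{eq:wgc} says that $\rms(i\mapsto aH_iw)\le\sqrt{a\Lm}\,\|w\|_*$. Apply Lemma~\ref{lem:path} to $\phi_j(i)=aH_i\bar u_{j-1}$. Since $\|\bar p_l\|_*\le\frac{10\theta}{9n}$ by Lemma~\ref{lem:det}, we get
\[
\Lt{Z_k}\le\frac s{\sqrt2}\Bigl(\mathbf 1_{k<n}+\frac{10}9\theta\Bigr).
\]
Thus $\Lt{Z_k}\le0.8s$ for all $k$, and $\Lt{Z_n}\le0.8\theta s$.

Let $X=\max_k\Lt{\delta p_k}$. By \eqref{eq:interval} and \eqref{eq:dp}, $X\le\theta^2X+0.8s$, so $X\le s$. It follows that $\Lt{\delta u_n}\le ns$ and $\Lt{\delta p_n}\le\theta^2s+0.8\theta s\le\theta s$. Finally, $Dz$ is $(\delta u_n,\delta p_n)$ minus its mean, and centering does not increase the $L^2$ norm. \qed
\end{proof}

\subsection{The Potential for NAG}
The next lemma is standard~\cite{nesterov}, and we include its proof for completeness. With the parameters of Theorem~\ref{thm:nag}, let
\[
v_k=x_k-x_{k-1},\qquad w_k=x_k+\frac{1-\tau}\tau v_k,\qquad V_k=f(x_k)-f^*+\frac\mu2\|w_k\|^2.
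\]
\begin{lemma}\label{lem:nag}
Let Assumption~\ref{as:sc} hold and $\eta L\le1$. Then NAG with exact gradients satisfies $V_{k+1}\le(1-\tau)V_k$.
\end{lemma}
\begin{proof}
Let $g=\nabla f(y_k)$ and $m=(1-\tau)w_k+\tau y_k$. The definitions give $w_{k+1}=m-\frac\tau\mu g$ and $\tau m=\tau y_k+(1-\tau)(y_k-x_k)$. Smoothness gives $f(x_{k+1})\le f(y_k)-\frac\eta2\|g\|^2$. Expanding $\|w_{k+1}\|^2$ and using convexity of the squared norm,
\begin{align*}
V_{k+1}+f^*\le{}&(1-\tau)\Bigl[f(y_k)+\ip g{x_k-y_k}+\frac\mu2\|w_k\|^2\Bigr]\\
&+\tau\Bigl[f(y_k)-\ip g{y_k}+\frac\mu2\|y_k\|^2\Bigr].
\end{align*}
The first bracket is at most $V_k+f^*$ by convexity. The second is at most $f^*$ by strong convexity. \qed
\end{proof}

\subsection{Growth under Reshuffling}
In dimension one, use the coordinates $(u-p/2,\,p)$. A step of \eqref{eq:osc} with $K_i=\xi$ then has the matrix
\[
F(\xi)=\begin{pmatrix}1-\xi/2&\ \ 1-\xi/4\\-\xi&\ \ 1-\xi/2\end{pmatrix},\qquad\det F(\xi)=1.
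\]
We use the FKG inequality~\cite{fkg} in the following form: under the uniform distribution on a finite distributive lattice, two increasing functions have nonnegative covariance.

\begin{lemma}\label{lem:growth}
There is an absolute constant $\varepsilon\in(0,\frac12]$ such that the following holds. Let $1\le q\le n/2$, $\delta>0$ and $n(n|\xi|+q\delta)\le2\varepsilon^2$. Let $N$ be the product, in uniformly random order, of $q$ factors $F(\xi+\delta)$ and $n-q$ factors $F(\xi)$. Then independent copies of $N$ satisfy
\[
\E\|N_t\cdots N_1\|_{\mathrm F}^2\ge2\bigl(1+\delta^2qn^2/48\bigr)^t.
\]
\end{lemma}
\begin{proof}
Let $J=\operatorname{diag}(1,-1)$ and let $\Delta=\tr(JN)$ be the difference of the diagonal entries of $N$.

\emph{Step 1: the growth factor is at least $1+\E\Delta^2/2$.} Let $Y^\sharp$ denote the matrix $Y$ with its diagonal entries exchanged. Then $(YY')^\sharp=Y'^\sharp Y^\sharp$ and $F(\cdot)^\sharp=F(\cdot)$. So $N^\sharp$ is the product in reverse order, and it has the same law as $N$. The matrix $G=N(N^\sharp)^{-1}$ has determinant one, and direct multiplication gives $\tr G=2+\Delta^2$.

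For $B\succ0$, put $B_1=N^\top BN$ and $B_2=(N^\sharp)^\top BN^\sharp$. Then
\begin{align*}
\det(B_1+B_2)&=\det B\,\bigl(2+\|B^{1/2}GB^{-1/2}\|_{\mathrm F}^2\bigr)\\
&\ge\det B\,\bigl(2+\tr(G^2)\bigr)=\det B\,(\tr G)^2.
\end{align*}
The function $\sqrt{\det}$ is concave on positive definite $2\times2$ matrices. Hence $\Phi(B)=\E B_1=\E\frac{B_1+B_2}2$ satisfies
\[
\sqrt{\det\Phi(B)}\ge(1+\E\Delta^2/2)\sqrt{\det B}.
\]
Therefore $\E\|N_t\cdots N_1\|_{\mathrm F}^2=\tr\Phi^t(I)\ge2\sqrt{\det\Phi^t(I)}\ge2(1+\E\Delta^2/2)^t$.

\emph{Step 2: monotonicity of $\Delta$.} Direct multiplication gives
\[
F(\xi+\delta)F(\xi)-F(\xi)F(\xi+\delta)=\delta J.
\]
So moving a factor $F(\xi+\delta)$ one step later, past a factor $F(\xi)$, changes $\Delta$ by $\delta\tr(JPJR)$. Here $P$ and $R$ are the products of the later and the earlier factors.

Conjugate all matrices by $\operatorname{diag}(1,n)$, which commutes with $J$. Then $F(0)$ becomes $\left(\begin{smallmatrix}1&1/n\\0&1\end{smallmatrix}\right)$, of norm at most $1+1/n$, and $\|F(\xi')-F(0)\|\le2n|\xi'|$ for every $\xi'$. These perturbations add up to at most $4\varepsilon^2$ over the epoch. Thus each of $P$ and $R$ is within $e(e^{4\varepsilon^2}-1)$ of a matrix $\left(\begin{smallmatrix}1&y\\0&1\end{smallmatrix}\right)$ with $0\le y\le1$. For two matrices of that form, $\tr(JPJR)=2$. Hence for a small absolute $\varepsilon$, every such move increases $\Delta$ by at least $\delta$.

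\emph{Step 3: the variance of $\Delta$.} The increasing $q$-tuples of positions of the factors $F(\xi+\delta)$ form a sublattice of $\mathbb Z^q$. Its order is generated by the moves of Step~2. Let $W$ be the sum of these positions. Each move increases $W$ by one, so $W$ and $\Delta-\delta W$ are both increasing. The FKG inequality gives $\Cov(\Delta,W)\ge\delta\Var W$. By Cauchy--Schwarz and the equality in \eqref{eq:wor},
\[
\E\Delta^2\ge\delta^2\Var W=\delta^2\,\frac{q(n-q)(n+1)}{12}\ge\frac{\delta^2qn^2}{24}.
\]
Together with Step~1, this proves the lemma. \qed
\end{proof}

\section{Main Theorem Proofs}\label{app:proofs}
\subsection{Theorem~\ref{thm:rr} Proof}
\begin{proof}
Write $M=M_\pi=\bar M+D$ with $\bar M=\E M$. The form $Q(z)=\E Q_\pi(z)=\frac1n\omega(z,\bar Mz)$ satisfies \eqref{eq:equiv}. Since $\E D=0$,
\[
\E Q(Mz)=Q(\bar Mz)+\E Q(Dz).
\]
Since $M$ preserves $\omega$,
\[
nQ(z)=\E\,\omega(Mz,M\bar Mz)=nQ(\bar Mz)+\E\,\omega(Dz,D\bar Mz).
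\]
These two equations and $\omega(Dz,Dz)=0$ prove \eqref{eq:identity}.

By Lemma~\ref{lem:var} and $\|u\|_*\le\frac\theta n\|u\|$, we have $\E|Dz|^2\le2\theta^2s^2|z|^2$. By Lemma~\ref{lem:det}, the deterministic state $z'=(\bar M-I)z$ has $|z'|\le2\theta|z|$. Cauchy--Schwarz and Lemma~\ref{lem:var} then give
\[
\tfrac1n|\E\,\omega(Dz,Dz')|\le2\theta s^2|z||z'|\le4\theta^2s^2|z|^2.
\]
Substitute these bounds into \eqref{eq:identity} and use \eqref{eq:equiv}:
\[
\E Q(Mz)\le Q(z)+\bigl(\tfrac{22}9+4\bigr)\theta^2s^2|z|^2\le(1+15\theta^2s^2)Q(z).
\]
Here $\theta^2=4\chi^2A^2$ and $s^2=4n\chi^2S$. The bound on $\chi$ gives $15\theta^2s^2=240n\chi^4A^2S\le n\chi$. The epochs are independent, so $\E Q(z_{nt})\le e^{\chi nt}Q(z_0)$.

Within an epoch, $|z|$ grows by a factor of at most $1+2\theta\le1.2$. Hence for all $k$,
\[
\E|z_k|^2\le(1.2)^2\cdot\tfrac{11}4\,e^{\chi k}|z_0|^2\le4e^{\chi k}|z_0|^2.
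\]
If $x_{-1}=x_0$, then $p_0=(1-e^{-\chi})x_0$, so $\|p_0\|^2\le\chi^2\|x_0\|^2\le\frac14\|u_0\|_*^2$ and $|z_0|^2\le\frac54\|u_0\|_*^2$. The theorem follows from $f(x_k)-f^*=e^{-2\chi k}\|u_k\|_*^2/(2a)$. \qed
\end{proof}

\subsection{Theorem~\ref{thm:ig} Proof}
\begin{proof}
Since $M_\pi$ preserves $\omega$, we have $Q_\pi(M_\pi z)=\frac1n\omega(M_\pi z,M_\pi M_\pi z)=Q_\pi(z)$. So $Q_\pi(z_{nt})=Q_\pi(z_0)$ for all $t$, and Lemma~\ref{lem:det} gives $|z_k|^2\le4|z_0|^2$ for all $k$. We conclude as in the last paragraph of the previous proof. \qed
\end{proof}

\subsection{Theorem~\ref{thm:lower} Proof}
\begin{proof}
Let $\varepsilon$ be the constant of Lemma~\ref{lem:growth} and $h_0=\varepsilon^2\Lm/16$. We take $f(x;i)=\frac12x^\top H_ix$ with diagonal $H_i$, so each coordinate is described by its curvatures $(h_1,\ldots,h_n)$. The problem has the following coordinates:
\begin{itemize}
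\item a \emph{slow} coordinate, with $h_i=\mu$ for all $i$;
\item a coordinate $[q,h]$, with $h_i=h$ for $i\le q$ and $h_i=0$ otherwise, for every $q\in\{1,\ldots,n\}$ and $h\in\{h_0,\Lm\}$ such that $\mu\le qh/n\le L$.
\end{itemize}
Assumptions~\ref{as:smooth}--\ref{as:sc} hold. The coordinate $[1,\Lm]$ is present because $\mu\le\Lm/n\le L$. We may assume $r<1$. Then the second moment of each coordinate decays geometrically from every initial pair. Put $\nu=1-r$ and $\gamma=1-\beta$. We must bound $\nu$ from above.

\emph{Step 1: the slow coordinate.} The characteristic roots $t_1,t_2$ of HB on this coordinate satisfy $t_1t_2=\beta$, $(1-t_1)(1-t_2)=\eta\mu$ and $|t_1|,|t_2|\le r$. In particular $\nu\le1-\sqrt\beta\le\gamma$. Order the roots so that $|t_2|\le\sqrt\beta$. Then $\eta\mu\ge(1-r)(1-\sqrt\beta)\ge\nu\gamma/2$. We have shown that
\begin{align}\label{eq:slow}
\nu\le\gamma,\qquad\nu\le2\eta\mu/\gamma,\qquad\text{and hence}\qquad\nu^2\le2\eta\mu.
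\end{align}

\emph{Step 2: part (a).} This step is the usual mean-square stability computation. On the coordinate $[1,\Lm]$, the sampled curvature has mean $\lambda=\Lm/n$ and variance $(n-1)\lambda^2$. Start from $x_{-1}=0$ and $x_0=1$. For HB, the mean $g_k=\E x_k$ obeys $g_{k+1}=(1+\beta-\eta\lambda)g_k-\beta g_{k-1}$. This recursion is stable, and the variance formula for a second-order autoregression gives
\begin{align}\label{eq:ar}
\Gamma=\sum_{k\ge0}g_k^2=\frac{1+\beta}{(1-\beta)\eta\lambda(2+2\beta-\eta\lambda)}\ge\frac1{2(1-\beta)\eta\lambda}.
\end{align}
The noise terms $-\eta(h_{i_{j+1}}-\lambda)x_j$ are martingale differences, so
\[
\E x_k^2=g_k^2+(n-1)\eta^2\lambda^2\sum_{j<k}g_{k-1-j}^2\,\E x_j^2.
\]
The sum over $k$ is finite, which forces $(n-1)\eta^2\lambda^2\Gamma<1$. Thus $\eta\Lm<4\gamma$, and \eqref{eq:slow} gives $\nu\le8/S$.

For NAG, the same argument applied to $y_k$ gives $(n-1)\eta^2\lambda^2\Gamma'<1$, where $\Gamma'=\sum_k(\E y_k)^2\ge1$. In particular $\eta\lambda<1$. Now $g_{k+1}=(1-\eta\lambda)\E y_k$, so $\Gamma\le1+\Gamma'\le2\Gamma'$. Also $g_k$ obeys the HB recursion with momentum $(1-\eta\lambda)\beta$, so \eqref{eq:ar} gives $\Gamma\ge1/(2(\gamma+\eta\lambda)\eta\lambda)$. Hence $(n-5)\eta\lambda<4\gamma$, and $\eta\Lm<24\gamma$ when $n\ge6$. On the slow coordinate, NAG is HB with momentum $(1-\eta\mu)\beta\in[0,\beta]$. So Step~1 gives $\nu\le2\eta\mu/\gamma\le48/S$.

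\emph{Step 3: a restriction common to RR and IG.} On the coordinate $[1,\Lm]$, use the state $(x_k,x_k-x_{k-1})$. An epoch of HB is a product of $n-1$ factors $\left(\begin{smallmatrix}1&\beta\\0&\beta\end{smallmatrix}\right)$ and one factor $\left(\begin{smallmatrix}1-\eta\Lm&\ \beta\\-\eta\Lm&\ \beta\end{smallmatrix}\right)$. By cyclicity, its trace is
\[
1+\beta^n-\eta\Lm(1-\beta^n)/\gamma
\]
for every order. The expected epoch matrix has spectral radius less than one, so this trace exceeds $-2$. Since $1-\beta^n\ge\frac12\min\{1,\gamma n\}$, we obtain
\begin{align}\label{eq:spike}
\eta\Lm\le8\max\{\gamma,1/n\}.
\end{align}
If $\gamma\ge\varepsilon/n$, then \eqref{eq:slow} and \eqref{eq:spike} give $\nu\le16/(\varepsilon S)$, which proves (b) and (c). From now on let $\gamma<\varepsilon/n$. Then $\beta\ge3/4$, and the quantities in \eqref{eq:osc} satisfy
\begin{align}\label{eq:small}
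\eta\le a\le2\eta,\qquad an\Lm\le16,\qquad\chi\le\gamma,\qquad b=\frac{(1-\sqrt\beta)^2}{\sqrt\beta}\le\gamma^2.
\end{align}
In each coordinate, an epoch of HB is conjugate, by a fixed matrix, to $\beta^{n/2}$ times the product of the matrices $F(ah_i-b)$.

\emph{Step 4: part (b).} If $S<16n/\varepsilon^2$, then $\nu^2\le2\eta\mu\le16/(nS)\le256/(\varepsilon S)^2$, and we are done. Otherwise $h_0/n\ge\mu$. Let
\[
q=\Bigl\lfloor\min\Bigl\{\frac n2,\ \frac{nL}{\Lm},\ \frac{\varepsilon^2}{anh_0}\Bigr\}\Bigr\rfloor.
\]
All three entries are at least one, the last by \eqref{eq:small}. So the coordinate $[q,h_0]$ is present, and
\[
q\ge\frac14\min\Bigl\{\frac{nL}{\Lm},\ \frac{\varepsilon^2}{anh_0}\Bigr\}.
\]
We have $n(nb+qah_0)\le2\varepsilon^2$, so Lemma~\ref{lem:growth} applies with $\xi=-b$ and $\delta=ah_0$. Decay of the second moments requires
\[
1+a^2h_0^2qn^2/48<\beta^{-n}\le1+2\gamma n.
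\]
Thus $\gamma\ge a^2h_0^2qn/96$. For an absolute constant $c_1>0$, this gives
\[
\gamma\ge c_1\min\{\eta^2n^2L\Lm,\ \eta\Lm\}.
\]
If the second entry is the smaller one, then $\nu\le2/(c_1S)$ by \eqref{eq:slow}. Otherwise
\[
\nu^3\le\gamma\Bigl(\frac{2\eta\mu}\gamma\Bigr)^2\le\frac{4\mu^2}{c_1n^2L\Lm}=\frac4{c_1SA^2}.
\]

\emph{Step 5: part (c).} Let $C=25600$. If $an^2L\le C$, then $\nu^2\le2a\mu\le2C/A^2$, as required. We show that $an^2L>C$ contradicts $r<1$.

Let $q=\lceil64/(an\Lm)\rceil$, $m=n-q$ and $\xi=a\Lm-b$. By \eqref{eq:small}, $q\le80/(an\Lm)$. Together with $an^2L>C$, this gives
\[
q\le\frac n2,\qquad\frac{q\Lm}n\le L,\qquad\xi\ge\frac{a\Lm}2,\qquad q^2\xi\le\frac14,\qquad\xi qm\ge16.
\]
In particular the coordinate $[q,\Lm]$ is present. Write $\xi=4\sin^2(\varphi/2)$ with $\varphi\in(0,\pi)$, so that $\sqrt\xi\le\varphi\le\frac\pi2\sqrt\xi$ and $q\varphi\le1$. With $\zeta=2\tan(\varphi/2)\ge\varphi$ and $\zeta'=2\tanh(\chi/2)\le\chi$,
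\[
F(\xi)^q=\begin{pmatrix}\cos q\varphi&\frac{\sin q\varphi}\zeta\\-\zeta\sin q\varphi&\ \cos q\varphi\end{pmatrix},\qquad
F(-b)^m=\begin{pmatrix}\cosh m\chi&\frac{\sinh m\chi}{\zeta'}\\\zeta'\sinh m\chi&\ \cosh m\chi\end{pmatrix}.
\]
Using $n\chi\le1$ and $q\varphi/2\le\sin q\varphi\le q\varphi$, the trace of their product is
\begin{align*}
&2\cos q\varphi\cosh m\chi+\Bigl(\frac{\zeta'}\zeta-\frac\zeta{\zeta'}\Bigr)\sin q\varphi\sinh m\chi\\
&\qquad\le2\cosh1+\sinh1-\frac{\xi qm}2<-2\cosh1.
\end{align*}
The product has determinant one, so it has an eigenvalue of modulus greater than $e\ge e^{n\chi}=\beta^{-n/2}$. Hence HB diverges on this coordinate, a contradiction. \qed
\end{proof}

\subsection{Theorem~\ref{thm:nag} Proof}
\begin{proof}
Condition on the state at the start of an epoch, and number the steps of that epoch from zero. In this proof we set
\[
\theta=n\tau\sqrt S=n\sqrt{\eta\Lm}\le\tfrac1{10},\qquad R=\sqrt{2\eta V_0},\qquad\sigma=\theta R/\sqrt n.
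\]
Then $n\tau\le\theta$, $\tau\le\frac1{20}$ and $n(1-\beta)\le2\theta$. Bars denote the exact-gradient iterates from the same state, and $\delta$ denotes an actual iterate minus its barred version.

\emph{Step 1: noise along the exact path.} Lemma~\ref{lem:nag} gives $\bar V_k\le V_0$. By strong convexity, $\tau^2(\|\bar x_k\|^2+\|\bar w_k\|^2)\le R^2$. Hence
\[
\|\bar v_k\|=\frac\tau{1-\tau}\|\bar w_k-\bar x_k\|\le1.5R,\qquad\|\bar y_k-\bar y_{k-1}\|\le4.5R.
\]
Apply Lemma~\ref{lem:path} to $\phi_j(i)=\eta\nabla f(\bar y_{j-1};i)$. The WGC \eqref{eq:wgc} at $x_0$ and smoothness give
\[
\rms(\phi_1)\le\frac{\theta R}n+\frac{1.5\theta^2R}{n^2},\qquad\rms(\phi_l-\phi_{l-1})\le\frac{4.5\theta^2R}{n^2}.
\]
Thus $\Lt{Z_k}\le\frac\sigma{\sqrt2}(\mathbf 1_{k<n}+4.5\theta)$. This is at most $1.1\sigma$ for all $k$, and at most $3.2\theta\sigma$ for $k=n$.

\emph{Step 2: deviation from the exact path.} Let $X=\max_{k\le n}\Lt{\delta v_k}$ and
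\[
e_k=\eta\bigl(\nabla f(y_{k-1};\pi_k)-\nabla f(\bar y_{k-1};\pi_k)\bigr).
\]
Since $\Lt{\delta y_{k-1}}\le nX$, we have $\Lt{e_k}\le\theta^2X/n$. The recursion $\delta v_k=\beta\,\delta v_{k-1}-e_k-(Z_k-Z_{k-1})$ has the solution
\[
\delta v_k=-\sum_{j\le k}\beta^{k-j}e_j-Z_k+(1-\beta)\sum_{j<k}\beta^{k-1-j}Z_j.
\]
So $X\le\theta^2X+1.1(1+2\theta)\sigma$, which gives $X\le2\sigma$. Using the smaller bound on $Z_n$, and then $\E Z_j=0$, we also get
\[
\Lt{\delta v_n}\le(2\theta+3.2+2.2)\theta\sigma\le6\theta\sigma,\qquad\|\E\,\delta v_k\|\le2\theta^2\sigma.
\]
Now $\delta x_n=\sum_{k\le n}\delta v_k$ and $\tau\delta w_n=\tau\delta x_n+(1-\tau)\delta v_n$. Therefore
\begin{align*}
\Lt{\delta x_n}&\le2n\sigma,&\|\E\,\delta x_n\|&\le2n\theta^2\sigma,\\
\Lt{\tau\delta w_n}&\le8\theta\sigma,&\|\E\,\tau\delta w_n\|&\le2.2\theta^2\sigma.
\end{align*}

\emph{Step 3: contraction.} We have $\eta\|\nabla f(\bar x_n)\|\le\eta\sqrt{2\Lm V_0}=\theta R/n$ and $\tau\|\bar w_n\|\le R$. Smoothness of $f$ and $\eta\mu=\tau^2$ give
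\begin{align*}
\eta(\E V_n-\bar V_n)&\le\ip{\eta\nabla f(\bar x_n)}{\E\,\delta x_n}+\ip{\tau\bar w_n}{\E\,\tau\delta w_n}\\
&\qquad+\frac{\theta^2}{2n^2}\Lt{\delta x_n}^2+\frac12\Lt{\tau\delta w_n}^2\\
&\le2\theta^3\sigma R+2.2\theta^2\sigma R+34\theta^2\sigma^2\le6\theta^2\sigma R,
\end{align*}
where the last step uses $\sigma\le R/10$. Since $\sigma R=2\eta\theta V_0/\sqrt n$, Lemma~\ref{lem:nag} yields
\[
\E V_n\le\bigl(e^{-n\tau}+12\theta^3/\sqrt n\bigr)V_0.
\]
The bound on $\tau$ gives $12\theta^3/\sqrt n=12n\tau\cdot\tau^2(nS)^{3/2}\le n\tau/4$. As $n\tau\le\frac1{10}$, the factor is at most $1-0.7n\tau\le e^{-n\tau/2}$. We iterate over the epochs. At the start of the first one, $v_0=0$, so $V_0\le2(f(x_0)-f^*)$ by strong convexity. \qed
\end{proof}

\end{document}
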